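# The Exact Worst Case for Pairing Training and Testing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fraction of $n$ testing samples that can be paired, one to one, with $n$ training samples at distance at most $\gamma$, and we ask which distribution is the hardest to pair. For independent samples we give an exact answer. In every separable metric space with finite $\gamma$-packing number $D$, and for every $n$, the expected unpaired fraction is maximized by the uniform distribution on a maximum packing. The maximum is at most $\sqrt{(D-1)/(\pi n)}$. The samples need not be identically distributed, provided the two sets have the same average law. The case $n=1$ is the Motzkin–Straus theorem. For two independent trajectories of a Doeblin chain we prove an asymptotic bound, whose leading constant is optimal when the Doeblin condition holds in one step.

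## 1 Introduction

A hypothesis that performs well near each training sample also performs well on every testing sample that has its own nearby training sample. Xu, Mannor and Caramanis [11] measured this effect by the *pair function*, the largest fraction of two sample sets that can be matched within distance $\gamma$. They used it to show that support vector machines and Lasso generalize on Markovian samples.

To bound the pair function, they cut the space into $K(\gamma)$ cells of diameter at most $\gamma$ and match inside each cell. Partitions also underlie the later theory of algorithmic robustness [10] and its data-dependent refinement [6]. A different approach goes through partial concept classes [1]. By König's theorem, the unpaired fraction is essentially a Rademacher complexity of the partial labelings that never give opposite labels to close points. The recent bound of Zou [12], which builds on [2], therefore yields the order $\sqrt{D/n}$ for IID samples. Here $D\le K(\gamma)$ is the packing number, and the constant comes from chaining and is unspecified.

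In this paper we ask for the worst distribution itself. When the space consists of separated clusters, the problem is about multinomial counts. In general, closeness is an arbitrary graph, and neighborhoods overlap and have unequal masses. We prove that such a geometry is never worse than $D$ separated points of equal mass, at any sample size. For $n=1$ this says that two IID points are close with probability at least $1/D$, which is the Motzkin–Straus form of Turán's theorem [8]. Our result extends that theorem from one random edge to a maximum matching.

The proof uses fractional matchings computed from the degrees of a randomly thinned graph, an idea from contention resolution [3]. That idea alone suffices when all balls of radius $\gamma$ have the same mass. For the general case we add a "soft" partition with at most $D$ effective cells, a stopping argument that removes the dependence between degrees, and a comparison inequality for mixtures of geometric laws.

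### 1.1 The setup

Let $(\mathcal Z,\rho)$ be a separable metric space and fix $\gamma>0$. We write $u\sim v$ if $\rho(u,v)\le\gamma$. A *packing* is a set with no two distinct points related by $\sim$, and a *clique* is a set in which all points are related. Let $D(U)$ be the largest size of a packing in $U$. We assume throughout that $D\triangleq D(\mathcal Z)$ is finite. Every finite graph arises in this way, with distances 1 and 2 and $\gamma=1$, and $D$ is then its independence number.

Given $S_n=(s_1,\dots,s_n)$ and $T_n=(t_1,\dots,t_n)$, let $\nu$ be the size of a maximum matching in the bipartite graph $\{(i,j):s_i\sim t_j\}$. The pair function of [11] is
$$\mathrm{pair}(S_n,T_n,\gamma)\triangleq\nu/n,$$
abbreviated to $\mathrm{pair}$. A *fractional matching* puts nonnegative weights on the edges, with total at most 1 at each vertex. In a bipartite graph its total weight is at most $\nu$.

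We consider two sampling models.

**Assumption 1.** The $2n$ samples are independent. The average of the laws of the $s_i$ and the average of the laws of the $t_j$ are the same measure $\mu$.

**Assumption 2.** $S_n$ and $T_n$ are independent trajectories, with arbitrary initial laws, of a Markov kernel $Q$. The kernel satisfies the Doeblin condition $Q^m(z,\cdot)\ge\alpha\varphi(\cdot)$ for all $z$, where $\varphi$ is a probability measure, $\alpha>0$ and $m\ge1$.

## 2 Packing and Pairing

In this section we state the main result, after computing the example that turns out to be extremal.

### 2.1 A motivating example

Let $\Delta(p)\triangleq\mathbb E|B-B'|$, where $B,B'$ are independent $\mathrm{Bin}(n,p)$ variables. Suppose the samples are IID on a packing whose points have masses $p_1,\dots,p_D$. Only equal points can be paired, so
$$\mathbb E[1-\mathrm{pair}]=\frac1{2n}\sum_k\Delta(p_k).\tag{1}$$
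For equal masses this is $\Psi_n(D)$, in the following notation.

**Definition 1.** For real $y\ge1$, let $\Psi_n(y)\triangleq\dfrac{y}{2n}\,\Delta(1/y)$.

**Lemma 1.** *The function $\Delta$ is strictly concave on $[0,1]$. The function $\Psi_n$ is concave and strictly increasing.*

*Proof.* For integer $k$ we have $|k|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos k\phi}{1-\cos\phi}\,d\phi$. Hence
$$\Delta(p)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\big(1-2p(1-p)(1-\cos\phi)\big)^n}{1-\cos\phi}\,d\phi .$$
This is a concave, strictly increasing function of $p(1-p)\in[0,1/4]$, which gives the first claim. The perspective $y\Delta(1/y)$ of a concave function is concave. It is strictly increasing because $\Delta$ is strictly concave and $\Delta(0)=0$. ∎

### 2.2 The main theorem

**Theorem 1.** *Under Assumption 1, for every $n\ge1$,*
$$\mathbb E\big[1-\mathrm{pair}(S_n,T_n,\gamma)\big]\;\le\;\Psi_n(D)\;\le\;\sqrt{\frac{D-1}{\pi n}} .$$
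*The first inequality is an equality for IID samples that are uniform on a maximum packing. For IID samples with a finitely supported law, it is an equality if and only if the support splits into $D$ cliques of mass $1/D$ with no relation $u\sim v$ between different cliques.*

The proof is given in Section 3. For an illustration, take the unit ball of $\mathbb R^d$ and $\gamma=\sqrt2$. The isodiametric inequality gives $K(\gamma)\ge2^{d/2}$. The points of a packing have negative inner products, so $D=d+1$. Thus the vertices of an inscribed regular simplex are a worst case for every $n$, and the expected unpaired fraction never exceeds $\sqrt{d/(\pi n)}$.

Theorem 1 also gives the exact remainder in the robustness argument. For a loss $l(h,z)\in[0,1]$, write
$$L(h,T_n)=\frac1n\sum_j l(h,t_j),\qquad L_\gamma(h,S_n)=\frac1n\sum_i\sup_{z\sim s_i}l(h,z).$$

**Corollary 1.** *Under Assumption 1, the gap $\sup_h\{L(h,T_n)-L_\gamma(h,S_n)\}$ has (outer) expectation at most $\Psi_n(D)$. With probability at least $1-\delta$ it is at most $\Psi_n(D)+\sqrt{\ln(1/\delta)/n}$. For every $\mathcal Z$ and $n$, some distribution and some family of losses attain the bound in expectation.*

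*Proof.* Comparing losses along a maximum matching shows that the gap is at most $1-\mathrm{pair}$. Each sample changes $\mathrm{pair}$ by at most $1/n$, so Theorem 1 and McDiarmid's inequality give both bounds.

By the defect form of Hall's theorem, some set $J$ of testing indices has exactly $|J|-(n-\nu)$ neighbors. The indicator of $\{t_j:j\in J\}$ has gap at least $1-\mathrm{pair}$. Hence the indicators of finite sets attain the bound on a uniform maximum packing. ∎

## 3 Proof of the Main Theorem

We establish three lemmas in Sections 3.1–3.3 and combine them in Section 3.4.

### 3.1 A soft partition

A partition into $K$ cliques defines a kernel, equal to $1/\mu(C)$ when $u$ and $v$ lie in the same cell $C$ and to 0 otherwise. Its row maxima have $\mu$-average $K$. If cells may overlap, $K$ can be replaced by $D$.

**Lemma 2.** *Let $\mu$ be a probability measure with finite support $V$. There exist a symmetric $P:V^2\to[0,\infty)$, vanishing unless $u\sim v$, and a function $y:V\to[1,\infty)$ such that*
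$$\sum_vP(u,v)\mu(v)=1,\qquad P(u,v)\le y(u),\qquad\sum_u\mu(u)y(u)\le D .$$

*Proof.* Let $N(u)=\{v\in V:v\sim u\}$. Consider the linear program, with one variable for each nonempty $U\subseteq V$,
$$\min_{c\ge0}\ \sum_Uc_U\,\mu(U)\quad\text{s.t.}\quad\sum_{U\ni u}c_U\,\mu(N(u)\cap U)=1\quad\forall u\in V.\tag{2}$$
It is feasible, using singletons. Its dual maximizes $\lambda(V)=\sum_u\lambda(u)$ over $\lambda\in\mathbb R^V$. By the symmetry of $\sim$, the dual constraints can be written as
$$\sum_{v\in U}\mu(v)\,\lambda(N(v)\cap U)\le\mu(U)\quad\forall U.\tag{3}$$
So every nonempty $U$ contains a point $v$ with $\lambda(N(v)\cap U)\le1$. As in the greedy proof of Turán's theorem, select such a point, delete its neighborhood, and repeat. The selected points form a packing, and therefore
$$\lambda(U)\le D(U)\quad\forall U\subseteq V.\tag{4}$$
By duality the value of (2) is at most $D$. For an optimal $c$, put
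$$P(u,v)=\mathbf 1(u\sim v)\sum_{U\ni u,v}c_U,\qquad y(u)=\sum_{U\ni u}c_U .$$
Then $\sum_u\mu(u)y(u)$ is the value of (2). The other two properties are immediate, and together they imply $y\ge1$. ∎

### 3.2 Removing the dependence between degrees

Geometric variables take values in $\{1,2,\dots\}$.

**Lemma 3.** *Let the columns $(e_{ij})_{1\le i\le I}$, $j=1,\dots,n-1$, be IID random vectors in $\{0,1\}^I$ with $\Pr(e_{ij}=1)=p_i>0$. The dependence within a column is arbitrary. Let $B_i=\sum_{j<n}e_{ij}$, and let the $G_i$ be independent geometric variables with success probabilities $p_i$. Then*
$$\mathbb E\min\Big(1,\sum_i\frac1{1+B_i}\Big)\ \ge\ \mathbb E\min\Big(1,\frac1n\sum_iG_i\Big).$$

*Proof.* Extend the columns to an infinite IID sequence. Let $\tau_0=0$ and $\tau_i=\min\{j>\tau_{i-1}:e_{ij}=1\}$. By the strong Markov property, the increments $\tau_i-\tau_{i-1}$ have the joint law of the $G_i$. Put $\bar\tau_i=\min(\tau_i,n)$.

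For $0\le k<n$, let $\mathcal F_k$ be generated by the first $k$ columns and the unordered multiset of the first $n-1$ columns. Let $\mathcal F_n=\mathcal F_{n-1}$. Each $\bar\tau_i$ is a stopping time of this filtration. Define
$$R_i(k)=\sum_{k<j<n}e_{ij},\qquad M_i(k)=\frac{n-k}{1+R_i(k)}\qquad(0\le k\le n).$$
Given $\mathcal F_k$ with $k<n$, the $R=R_i(k)$ remaining ones of row $i$ are uniformly placed among $r=n-1-k$ positions. The expected distance from $k$ to the first of them, or to $n$ if there is none, is $(r+1)/(R+1)=M_i(k)$.

Moreover, $M_i$ is a supermartingale. If $R=0$ it decreases by one, and if $R\ge1$ then
$$\mathbb E[M_i(k+1)\mid\mathcal F_k]=\frac Rr\cdot\frac rR+\Big(1-\frac Rr\Big)\frac r{R+1}=M_i(k).$$
Optional stopping now gives
$$\mathbb E[\bar\tau_i-\bar\tau_{i-1}\mid\mathcal F_0]=\mathbb E[M_i(\bar\tau_{i-1})\mid\mathcal F_0]\le\frac n{1+B_i}.$$
Summing over $i$ and using $\bar\tau_I\le n$, we get $\mathbb E[\bar\tau_I\mid\mathcal F_0]\le n\min\big(1,\sum_i1/(1+B_i)\big)$. Taking expectations establishes the lemma. ∎

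### 3.3 Mixtures of geometric laws

Let $Y\ge1$ take finitely many values. Given $Y$, let $\xi$ be 0 with probability $1-1/Y$, and otherwise geometric with success probability $1/Y$. For independent copies $\xi_i$ of $\xi$, each with its own $Y$, define
$$\Phi_n(Y)\triangleq\mathbb E\Big(1-\frac1n\sum_{i=1}^n\xi_i\Big)_+ .$$

**Lemma 4.** *With $\bar y=\mathbb EY$, we have $\Phi_n(Y)\le\Phi_n(\bar y)=\Psi_n(\bar y)\le\sqrt{(\bar y-1)/(\pi n)}$.*

*Proof.* For the constant $\bar y$, the sum $X=\sum_i\xi_i$ is distributed as the time of the $B$-th success in a Bernoulli$(1/\bar y)$ sequence, where $B\sim\mathrm{Bin}(n,1/\bar y)$ is independent of the sequence. Wald's identity gives
$$\frac1{\bar y}\,\mathbb E\min(n,X)=\mathbb E\min(B,B')=\frac n{\bar y}-\frac12\Delta(1/\bar y).$$
Hence $\Phi_n(\bar y)=\Psi_n(\bar y)$.

The case $Y\equiv1$ is trivial, so assume $a\triangleq\mathbb E(1-1/Y)>0$. We write the numbers $\Phi_n(Y)$ as moments of a measure, and then compare distribution functions.

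*Step 1: a residue.* Let $f(z)=\mathbb Ez^\xi$ and
$$\sigma(w)\triangleq-\mathbb E\frac{Y-1}{w(w+Y)}=-\mathbb E\Big[\Big(1-\frac1Y\Big)\Big(\frac1w-\frac1{w+Y}\Big)\Big].$$
With $z=w/(1+w)$, a direct computation gives
$$f(z)=1-\mathbb E\frac1{w+Y}=\frac w{1+w}\big(1-\sigma(w)\big).\tag{5}$$
Since $dz/(1-z)^2=dw$, we obtain
$$n\,\Phi_n(Y)=[z^{n-1}]\frac{f(z)^n}{(1-z)^2}=\operatorname{Res}_{w=0}\big(1-\sigma(w)\big)^n.\tag{6}$$

*Step 2: a measure.* The equation $\sigma(w)=\zeta$ is of Marchenko–Pastur type, and we study its boundary values in the manner of [9].

For $\zeta\neq0$ it is a polynomial equation whose degree is the number of poles of $\sigma$. For $\operatorname{Im}\zeta>0$ it has no real root, so the number of roots in the upper half-plane does not depend on $\zeta$. As $\zeta=it\to i\infty$, there is one root near each pole. The residue of $\sigma$ is $-a$ at $0$ and is positive at every other pole, so only the root near $0$ lies in the upper half-plane.

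This root defines an analytic self-map $w(\zeta)$ of the upper half-plane with $w(it)\sim ia/t$. By Nevanlinna's representation,
$$w(\zeta)=\int\frac{d\eta(x)}{x-\zeta}\tag{7}$$
for a positive measure $\eta$ of mass $a$.

Near a real $x\ne0$ the function $w$ is bounded, and its cluster set at $x$ is a connected subset of a finite set of roots. So $w$ extends continuously to $\mathbb R\setminus\{0\}$. There $\eta$ has the continuous density $b/\pi$, where $b(x)=\operatorname{Im}w(x)$. We also have
$$\zeta w=-\mathbb E\frac{Y-1}{w+Y}.\tag{8}$$
An atom of $\eta$ at $0$ would make $w\to\infty$ and $\zeta w\not\to0$ as $\zeta=it\to0$, which (8) excludes.

If $b(x)>0$, taking imaginary parts in (8) and (5) gives
$$x=\mathbb E\frac{Y-1}{|w+Y|^2}>0,\qquad\frac{1-x}{|1+w|^2}=\mathbb E\frac1{|w+Y|^2}>0 .$$
Thus $\eta$ is concentrated on $(0,1)$.

By Lagrange inversion and (6), the coefficient of $(1-\zeta)^{-n}$ in the expansion of $w$ at infinity is $\Phi_n(Y)$. Expanding (7) in the same powers yields
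$$\Phi_n(Y)=\frac1\pi\int_0^1(1-x)^{n-1}\,dF(x),\qquad F(x)\triangleq\int_0^xb .\tag{9}$$

*Step 3: a bound on $F$.* Using principal logarithms, put
$$\Lambda(\zeta)=\zeta w+\mathbb E\big[(1-1/Y)(\log w-\log(w+Y))\big],\qquad w=w(\zeta).$$
Then $\Lambda'=w+w'(\zeta-\sigma(w))=w$. Hence $\Lambda(\zeta)$ and $-\int\log(x-\zeta)\,d\eta(x)$ differ by a constant. This constant is real, since both imaginary parts tend to $a\pi/2$ as $\zeta\to i\infty$. Letting $\zeta$ tend to a point $x$ with $b(x)>0$, we get
$$F(x)=x\,b(x)+\mathbb E\big[(1-1/Y)\big(\arg w(x)-\arg(w(x)+Y)\big)\big].\tag{10}$$

The difference of arguments is the angle under which the segment $[-Y,0]$ is seen from $w(x)$. From height $\beta$ this angle is at most $2\arctan(Y/(2\beta))$, with equality above the midpoint. Define
$$g_\beta(y)=(1-1/y)A(y),\qquad A(y)=2\arctan\frac y{2\beta}.$$
Since $A$ is concave on $[0,\infty)$ and $A(0)=0$, for $y\ge1$ we have
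$$g_\beta''=(1-1/y)A''+2(yA'-A)/y^3\le0 .$$
By Jensen's inequality, the last term of (10) is at most $g_{b(x)}(\bar y)$.

Now fix $\beta>0$. The function $F(x)-\beta x$ attains its maximum over $[0,\infty)$. If it does so at $0$, the maximum is $0$. Otherwise $b(x)=\beta$ at the maximizer, and (10) bounds the maximum by $g_\beta(\bar y)$. Therefore
$$F(x)\le\beta x+g_\beta(\bar y)\qquad\forall x\ge0,\ \beta>0.\tag{11}$$

*Step 4: comparison.* Let $\bar b,\bar F$ correspond to the constant $\bar y$, and let $\theta=4(\bar y-1)/\bar y^2\le1$. The equation for $w$ is now quadratic. For $0<x<\theta$ its root is $-\bar y/2+i\bar b(x)$, where
$$\bar b(x)=\sqrt{\frac{(\bar y-1)(1-x/\theta)}{x}},$$
and $\bar b(x)=0$ for $x\ge\theta$.

For $0<x<\theta$ the root lies above the midpoint of $[-\bar y,0]$. So by (10), $\bar F(x)$ equals the right side of (11) at $\beta=\bar b(x)$. For $x\ge\theta$ we have $\bar F(x)=\pi(1-1/\bar y)\ge\pi a\ge F(x)$.

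Thus $F\le\bar F$ everywhere. Since $(1-x)^{n-1}$ is nonnegative and nonincreasing on $[0,1]$, (9) gives $\Phi_n(Y)\le\Phi_n(\bar y)$. Finally, since $\theta\le1$,
$$\Phi_n(\bar y)\le\frac{\sqrt{\bar y-1}}\pi\int_0^1x^{-1/2}(1-x)^{n-1/2}dx=\sqrt{\bar y-1}\,\binom{2n}n4^{-n}\le\sqrt{\frac{\bar y-1}{\pi n}}.\qquad∎$$

### 3.4 Combining the lemmas

*Proof of Theorem 1.* The second inequality is part of Lemma 4, and (1) shows that the stated distributions give equality. We prove the first inequality in increasing generality, and then treat the case of equality.

*IID samples with finite support.* Take $P$ and $y$ from Lemma 2. Given the samples, let the $e_{ij}$ be independent Bernoulli variables with means $P(s_i,t_j)/y(s_i)$. Note that $e_{ij}=1$ implies $s_i\sim t_j$. Put
$$d_i=\sum_je_{ij},\qquad W_j=\sum_{i:\,e_{ij}=1}\frac1{d_i}.$$
The weights $1/(d_i\max(1,W_j))$ on the pairs with $e_{ij}=1$ form a fractional matching of total weight $\sum_j\min(1,W_j)$. By symmetry,
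$$\mathbb E\,\mathrm{pair}\ge\mathbb E\min(1,W_n).$$

Given $S_n$, the columns of $(e_{ij})$ are IID, and $\Pr(e_{ij}=1\mid S_n)=1/y(s_i)$. Condition also on $t_n$ and on column $n$, and apply Lemma 3 to the rows with $e_{in}=1$. This gives
$$\mathbb E[1-\mathrm{pair}]\le\mathbb E\Big(1-\frac1n\sum_{i=1}^ne_{in}G_i\Big)_+,$$
where the $G_i$ are conditionally independent geometric variables with success probabilities $1/y(s_i)$.

Given only $t_n=v$, the terms $e_{in}G_i$ are IID. Each takes the value $k\ge1$ with probability
$$\sum_u\mu(u)P(u,v)\,y(u)^{-2}\big(1-1/y(u)\big)^{k-1}.$$
This is the law of $\xi$ in Section 3.3 for $Y_v=y(u)$, where $u$ is drawn from the probability vector $\mu(\cdot)P(\cdot,v)$. Moreover, $\sum_v\mu(v)\,\mathbb EY_v=\sum_u\mu(u)y(u)$. Lemmas 4, 1 and 2 now give
$$\mathbb E[1-\mathrm{pair}]\le\sum_v\mu(v)\,\Psi_n(\mathbb EY_v)\le\Psi_n\Big(\sum_u\mu(u)y(u)\Big)\le\Psi_n(D).\tag{12}$$

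*Unequal laws on a finite set $V$.* We show, in the spirit of Hoeffding [5], that identical laws are the worst case. Fix all samples except $s_1,s_2$. Consider the transversal matroid on $s_3,\dots,s_n$ together with three copies of each point of $V$, in which a set is independent if it can be matched into $T_n$. After contracting $s_3,\dots,s_n$ we have
$$\nu=\nu_0+\chi(s_1)+\chi(s_2)-\Gamma(s_1,s_2).$$
Here $\nu_0$ is constant, $\chi(u)$ indicates that the copies of $u$ are not loops, and $\Gamma(u,v)$ indicates that distinct copies of $u$ and $v$ are parallel non-loops.

This last relation is symmetric and transitive. So $\Gamma$ consists of disjoint diagonal blocks of ones and is positive semidefinite. Replacing the laws $\mu_1,\mu_2$ of $s_1,s_2$ by their midpoint therefore changes $\mathbb E\nu$ by
$$-\tfrac14\,\mathbb E\big[(\mu_1-\mu_2)^\top\Gamma(\mu_1-\mu_2)\big]\le0 .$$
The same holds for any two training samples or any two testing samples. Among the tuples of laws with the prescribed averages that minimize $\mathbb E\nu$, take one of least Euclidean norm. All its laws must equal $\mu$, so (12) applies.

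*General laws.* For $\epsilon>0$, separability gives a Borel map $q:\mathcal Z\to\mathcal Z$ with finite range such that $\mu\{z:\rho(z,q(z))>\epsilon\}\le\epsilon$. Then
$$\mathbb E\,\mathrm{pair}(S_n,T_n,\gamma+2\epsilon)\ge\mathbb E\,\mathrm{pair}(q(S_n),q(T_n),\gamma)-2\epsilon.\tag{13}$$
The right side is at least $1-\Psi_n(D)-2\epsilon$. As $\epsilon\downarrow0$, the left side tends to $\mathbb E\,\mathrm{pair}(S_n,T_n,\gamma)$ by bounded convergence.

*Equality.* Suppose equality holds throughout (12). Since $\Psi_n$ is strictly increasing, the program (2) has value $D$. Let $\lambda$ be dual optimal, so that $\lambda(V)=D$. We apply (4) three times.

- For $V\setminus\{u\}$ it gives $\lambda(u)\ge0$.
- For $V\setminus N(v)$, whose packing number is at most $D-1$, it gives $\lambda(N(v))\ge1$. Then (3) with $U=V$ forces $\lambda(N(v))=1$ for all $v$.
- For $V\setminus(N(v)\cup N(v'))$ with $v\not\sim v'$, it gives $\lambda(N(v)\cup N(v'))\ge2$. Hence $\lambda(N(v)\cap N(v'))=0$.

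Consequently $N(z)$ is a clique whenever $\lambda(z)>0$, and these cliques cover $V$. Suppose two of them, $N(z)$ and $N(z')$, share a point $v$. Then $N(v)\supseteq N(z)\cup\{z'\}$, so $\lambda(N(v))=1$ forces $z'\in N(z)$, and the two cliques coincide. They therefore partition $V$, and there are $D$ of them because each has $\lambda$-mass 1.

Matching only inside these cliques leaves the expected fraction (1) unpaired. By Lemma 1 this is less than $\Psi_n(D)$ unless all masses equal $1/D$. A relation $u\sim v$ between different cliques would strictly improve the matching on the event that all $s_i=u$ and all $t_j=v$. So there is no such relation. ∎

## 4 Markovian Samples

We now return to the sampling model of [11]. Lemma 3 needs independent columns, so we do not obtain an exact result for each $n$. The soft partition still gives the leading term.

**Theorem 2.** *Under Assumption 2, with $\kappa=2m/\alpha-1$,*
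$$\mathbb E[1-\mathrm{pair}]\le\sqrt{\frac{\kappa(D-1)}{\pi n}}+C\,D\,n^{-5/8},$$
*where $C$ depends only on $\alpha$ and $m$. For $m=1$ and every $\alpha\in(0,1]$, some chain on $\mathcal Z$ satisfies Assumption 2 and has $\sqrt n\,\mathbb E[1-\mathrm{pair}]\to\sqrt{\kappa(D-1)/\pi}$.*

We use two known facts. First, the chain has a unique invariant law $\mu$, and
$$\|Q^k(z,\cdot)-Q^k(z',\cdot)\|_{TV}\le\delta_k\triangleq(1-\alpha)^{\lfloor k/m\rfloor},$$
where the distance is the supremum over events [7]. Note that $1+2\sum_{k\ge1}\delta_k=\kappa$. Second, a sum of independent centered variables $X_k$ with total variance $\varsigma^2>0$ is within $\varsigma^{-2}\sum_k\mathbb E|X_k|^3$ of $\mathcal N(0,\varsigma^2)$ in Wasserstein-1 distance [4].

*Proof.* Let $k_0=\lceil n^{1/8}\rceil$ and $k_1=\lceil n^{3/8}\rceil$. Implied constants depend only on $\alpha$ and $m$. Discarding the first $k_0$ steps shows that passing to stationary chains changes $\mathbb E\,\mathrm{pair}$ by $O(k_0/n+\delta_{k_0})$. So we assume stationarity.

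By (13), it suffices to bound the unpaired fraction of $q(S_n),q(T_n)$ uniformly in $q$. Take $P,y$ from Lemma 2 for the image of $\mu$ under $q$, and regard them as functions on $\mathcal Z$ through $q$. Put
$$H(u)=\frac1n\sum_jP(u,t_j),\qquad H'(v)=\frac1n\sum_iP(s_i,v).$$
The weights $P(s_i,t_j)/\big(n\max(H(s_i),H'(t_j))\big)$, on the pairs with $P(s_i,t_j)>0$, form a fractional matching. Since $1/x\ge2-\min(2,x)$ and $\mathbb EP(s_i,t_j)=1$,
$$\mathbb E[1-\mathrm{pair}]\le\frac1{n^2}\sum_{i,j}\mathbb E\Big[P(s_i,t_j)\min\big\{2,\max(H(s_i),H'(t_j))\big\}\Big]-1 .$$

Fix $i,j$. Delete from $H'$ the indices at distance less than $k_0$ from $i$, and from $H$ those at distance less than $k_0$ from $j$. This changes the $(i,j)$ term by at most $4k_0D/n$.

The joint law of $s_i$ and the retained training samples is within $3\delta_{k_0}$ of the product of their two laws. Given $T_n$, the integrand lies in $[0,2y(t_j)]$. Hence replacing $s_i$ by an independent draw from $\mu$ costs at most $6D\delta_{k_0}$. We replace $t_j$ in the same way, and then restore the deleted terms, which only increases the integrand. Since $\mathbb EH(u)=\mathbb EH'(v)=1$, we obtain
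$$\mathbb E[1-\mathrm{pair}]\le\frac12\iint P(u,v)\,\mathbb E|H(u)-H'(v)|\,d\mu(u)\,d\mu(v)+O(Dn^{-5/8}).\tag{14}$$

For a function $f$ with values in $[0,y]$ and $\mu$-mean 1, the covariance at lag $k$ satisfies
$$\int(f-1)\,Q^kf\,d\mu\le\operatorname{osc}(Q^kf)\int(f-1)_+\,d\mu\le\delta_k\,y\,(1-1/y)=\delta_k(y-1).$$
Fix $u,v$, and let $r=y(u)+y(v)$ and $X_k=P(u,t_k)-P(s_k,v)$. Then $\mathbb EX_k=0$ and $|X_k|\le r$. For every index set $J$,
$$\operatorname{Var}\Big(\sum_{k\in J}X_k\Big)\le\kappa\,|J|\,(r-2).\tag{15}$$

Following Bernstein's blocking method, split $\{1,\dots,n\}$ into blocks of length $k_1$ separated by gaps of length $k_0$, the last piece possibly being shorter. The gaps contain $O(n^{3/4})$ indices. By (15) they contribute $O(rn^{-5/8})$ to $\mathbb E|\frac1n\sum_kX_k|$. Making the blocks independent costs at most $2rn\delta_{k_0}$.

The block sums, divided by $n$, are bounded by $rk_1/n$, and by (15) their total variance is at most $\kappa(r-2)/n$. The normal approximation therefore gives
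$$\mathbb E|H(u)-H'(v)|\le\sqrt{\frac{2\kappa(r-2)}{\pi n}}+O(rn^{-5/8}).$$
Under the probability measure $P\,d\mu\,d\mu$, the mean of $r$ is at most $2D$. Jensen's inequality in (14) proves the upper bound.

For $m=1$, let $\varphi$ be uniform on a maximum packing. Consider the stationary chain that redraws its state from $\varphi$ with probability $\alpha$ and otherwise stays put. Each occupation count is asymptotically normal, with variance asymptotic to $n\kappa(D-1)/D^2$. The unpaired fraction is the sum of the absolute differences of the counts, divided by $2n$. Bounded second moments give convergence of the normalized absolute moments, so
$$\sqrt n\,\mathbb E[1-\mathrm{pair}]\to\frac D2\sqrt{\frac2\pi\cdot\frac{2\kappa(D-1)}{D^2}}=\sqrt{\frac{\kappa(D-1)}\pi}.\qquad∎$$

## 5 Conclusion

For independent samples with equal average laws, the worst-case expectation of the pair function depends on the space only through its packing number at the matching scale. A uniform maximum packing attains it at every sample size. This gives the exact worst-case expected gap between testing loss and robust training loss, and it extends the Motzkin–Straus theorem to matchings.

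For one-step Doeblin chains, a lazy chain on the same packing is asymptotically the worst case. We do not know whether it is the worst case for each finite $n$, nor whether the leading constant of Theorem 2 is optimal when $m>1$.
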